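# Incidence of minisum circles for arbitrary pairs of norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We fit a translated and scaled unit sphere of a norm $k_1$ to weighted points in $\mathbb R^m$, minimizing the sum of distances in a second norm $k_2$. For all $m\ge2$ we characterize the pairs of norms for which an optimal solution, when one exists, can always be chosen through a given point. This happens exactly when the point-circle distance is superharmonic, off its zero set, for an operator from a fixed finite-dimensional family. For arbitrary planar norms, and in every dimension for $k_1$ of class $C^2$ and $k_2$ strictly convex, the condition is an explicit curvature equation. Every planar norm $k_2$ admits a continuum of shapes $k_1$ with the property. Euclidean circles in the plane have it precisely when the unit ball of $k_2$ is a stadium at most twice as long as it is wide.

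**Keywords** Circle location · Minisum · Incidence property · Maximum principle · Logarithmic Minkowski problem

**Mathematics Subject Classification** 90B85 · 52A21 · 35B50 · 90C26

## 1 Introduction

Fitting a circle to a point set is a standard model for measuring roundness and for planning ring-shaped facilities [4, 10]. The minisum objective is not convex, and much of its theory rests on *incidence properties*, which restrict the search to objects passing through given points. For every norm some median hyperplane passes through $m$ of the points [15]. In the Euclidean plane an optimal circle can be chosen through two of them [3]; see [12] for Euclidean hyperspheres. If one norm defines both the circle and the distance, then some optimal circle contains a given point. This is the *weak incidence property*. It comes with the *pseudo-halving property*, because the optimal radius is a weighted median [2]; see also [9, 11].

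Körner, Brimberg, Juel and Schöbel [10] introduced the model in which a norm $k_1$ defines the circle and another norm $k_2$ measures distance. They showed that both properties fail for $k_1=\ell_\infty$, $k_2=\ell_1$. This leaves the question of which pairs of norms retain them. To our knowledge, only proportional norms were known to do so.

We answer this question for arbitrary norms in every dimension $m\ge2$. Pseudo-halving holds only for proportional norms (Theorem 2). Weak incidence holds exactly when the distance satisfies a linear differential inequality (Theorem 1). In the plane, the nonproportional pairs with weak incidence are the solutions of one equation for the two support functions (Theorem 4). It has the following consequences for planar norms.

- Every $k_2$ has a continuum of shapes $k_1$ with weak incidence. For rectangular distance, one of them is bounded by four parabolic arcs.
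- If $k_1$ is polyhedral, or $k_1=\ell_p$ with $p\ne2$, weak incidence holds only for $k_2$ proportional to $k_1$.
- For $k_1=\ell_2$ it holds exactly when the unit ball of $k_2$ is, up to scale, the sum of the unit disc and a segment of length at most 2.

Excluding local minima by superharmonicity is a classical idea. The main work here is the converse: without such an inequality, there is a finite instance all of whose *global* optima miss the given points. A special case of our planar equation is the logarithmic Minkowski problem [1], which also describes self-similar solutions of anisotropic curve shortening [7]. We use the existence theorem of [1] to produce examples.

Section 2 fixes notation, and Sect. 3 studies the distance to second order. Section 4 proves the two general characterizations. Section 5 makes the incidence criterion explicit, and Sect. 6 concludes.

## 2 Problem statement and notation

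Let $k_1,k_2$ be norms on $\mathbb R^m$, $m\ge2$, with unit balls $B_1,B_2$. Let $h$ and $g$ be the support functions of $B_1$ and $B_2$. We write $|\cdot|$ for the Euclidean norm and $M[v]=\langle Mv,v\rangle$ for a symmetric matrix $M$.

For $z=(X,r)\in Z:=\mathbb R^m\times(0,\infty)$ we call
$$C(z)=\{Y:k_1(Y-X)=r\}$$
a *circle*, in every dimension, and we put $d(C,A)=\min_{Y\in C}k_2(A-Y)$. An *instance* consists of fixed points $A_1,\dots,A_n$ with weights $w_j>0$. The problem is
$$\min_{z\in Z}\ f(z)=\sum_{j=1}^n w_j\,d(C(z),A_j).\tag{GP}$$
The minimum need not be attained.

A circle is *incident* if it contains a fixed point. The pair $(k_1,k_2)$ has the *weak incidence property* if every instance with an optimal circle has an incident optimal circle. It has the *pseudo-halving property* if, for every optimal circle of every instance, the total weights strictly inside and strictly outside differ by at most the weight on the circle.

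Throughout, $z_0=(0,1)$, so that $C(z_0)=\partial B_1$, and $\zeta=z-z_0$.

## 3 Point-circle distance

We work with the signed distance
$$\sigma(Y,r)=\max_{|u|=1}\frac{\langle u,Y\rangle-rh(u)}{g(u)};$$
compare [8] and [10, Lemma 2]. It is convex and positively homogeneous on $\mathbb R^{m+1}$. In $Y$ it is even and 1-Lipschitz for $k_2$. Moreover $\partial_r\sigma\le-G$, where $G=\min h/g>0$.

**Lemma 1** *For $r>0$, the number $s=\sigma(Y,r)$ has the sign of $k_1(Y)-r$, and*
$$\min_{y\in B_2}k_1(Y-sy)=r\ \text{ if }s\ge0,\qquad \max_{y\in B_2}k_1(Y-sy)=r\ \text{ if }s\le0.\tag{1}$$
*Furthermore, $d(C(X,r),A)=|\sigma(A-X,r)|$.*

*Proof* Let $t\ge0$. Comparing support functions shows that $\sigma(Y,r)\le t$ means $Y\in rB_1+tB_2$, and that $\sigma(Y,r)\le-t$ means $Y+tB_2\subseteq rB_1$. All assertions follow, since $\sigma$ is strictly decreasing in $r$. □

Call $x\in\partial B_1$ *regular* if $k_1$ has a second-order Taylor expansion at $x$, with gradient $\nu$ and Hessian $H$, and $Hy$ is the same for all $y$ in the face
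$$F(x)=\{y\in B_2:\langle\nu,y\rangle=g(\nu)\}.$$
The next lemma lets us dispense with smoothness assumptions.

**Lemma 2** *Almost every $x\in\partial B_1$ is regular, and the vectors $(\nu,1)$ belonging to regular points span $\mathbb R^{m+1}$. If $x$ is regular and $y\in F(x)$, then*
$$\sigma(x+v,1+\rho)=\ell+\frac{H[v-\ell y]}{2g(\nu)}+o(|v|^2+\rho^2),\qquad \ell=\frac{\langle\nu,v\rangle-\rho}{g(\nu)}.\tag{2}$$

*Proof* Choose a subgradient $\nu(Y)$ of $k_1$ at every $Y$. By Alexandrov's theorem [13, Theorems 13.2 and 13.51], at almost every $x\in\mathbb R^m$ the norm has a second-order expansion and $\nu(x+v)=\nu+Hv+o(|v|)$. At such a point
$$g(\nu(x+v))=g(\nu)+\max_{y\in F(x)}\langle v,Hy\rangle+o(|v|).$$
Stepanov's theorem [6, 3.1.9] states that a function is differentiable at almost every point where it is pointwise Lipschitz. Hence the maximum is linear in $v$ for almost every $x$, which means that $Hy$ is constant on $F(x)$. By homogeneity, almost every point of $\partial B_1$ is regular.

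If $x$ is regular, so is $-x$. Thus the span in question contains $(0,1)$ and all $(\nu,0)$. The vectors $\nu$ span $\mathbb R^m$, since otherwise $k_1$ would be constant in some direction.

Now let $\varepsilon=|v|+|\rho|$ and $s=\sigma(x+v,1+\rho)=O(\varepsilon)$. Put $\gamma(y')=g(\nu)-\langle\nu,y'\rangle\ge0$. Uniformly in $y'\in B_2$,
$$k_1(x+v-sy')=1+\langle\nu,v\rangle-sg(\nu)+s\gamma(y')+\tfrac12H[v-sy']+o(\varepsilon^2).$$
By regularity and compactness, for each $\eta>0$ there is a $c_\eta$ with $|H(y'-y)|\le\eta+c_\eta\gamma(y')$ on $B_2$. Therefore
$$\bigl|H[v-sy']-H[v-sy]\bigr|\le O(\varepsilon)\,|s|\,\bigl(\eta+c_\eta\gamma(y')\bigr).$$
For small $\varepsilon$, the term containing $c_\eta$ is dominated by $|s|\gamma(y')$. As $\eta$ is arbitrary, the choice $y'=y$ attains the extremum in (1) up to $o(\varepsilon^2)$. Hence
$$\rho=\langle\nu,v\rangle-sg(\nu)+\tfrac12H[v-sy]+o(\varepsilon^2).$$
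This gives $s=\ell+O(\varepsilon^2)$, and then (2). □

Let $S$ be a positive semidefinite $m\times m$ matrix, let $q\ge0$ with $(S,q)\neq(0,0)$, and let $a\in\mathbb R$. On $Z$ consider the operator
$$L=\sum_{i,j=1}^mS_{ij}\,\partial_i\partial_j+q\,\partial_r^2+\frac ar\,\partial_r .$$
We call $(S,q,a)$ a *certificate* if, in the sense of distributions,
$$L\sigma\le0\ \text{ on }\{k_1(Y)>r\},\qquad L\sigma\ge0\ \text{ on }\{k_1(Y)<r\}.\tag{3}$$
In other words, the distance $|\sigma|$ is $L$-superharmonic wherever it is positive. Since $\sigma$ is convex, $L\sigma$ is a Radon measure with nonnegative singular part. Its density is computed from the second-order expansion of $\sigma$, which exists almost everywhere [5, Sects. 6.3–6.4].

It suffices to test (3) at $r=1$. Indeed, for $\mu\in C_c^\infty(\mathbb R^m)$ the function
$$\sigma_\mu(X,r)=\int\sigma(A-X,r)\mu(A)\,dA=r^{m+1}\int\sigma(Y,1)\mu(X+rY)\,dY\tag{4}$$
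is smooth. Put $\Lambda(\mu)=L\sigma_\mu(z_0)$. Integration by parts and homogeneity give
$$\langle L\sigma,\chi\rangle=\int_0^\infty r^{m-1}\Lambda\bigl(\chi(r\,\cdot,r)\bigr)\,dr\qquad(\chi\in C_c^\infty(Z)).$$
So (3) means that $\Lambda\le0$ outside $B_1$ and $\Lambda\ge0$ in its interior. By convexity, $\Lambda$ is bounded below by a multiple of Lebesgue measure, and hence is itself a measure.

Let $\mathcal M$ be the cone of nonnegative $\mu\in C_c^\infty(\mathbb R^m\setminus\partial B_1)$. The function $f_\mu(z)=\int d(C(z),A)\mu(A)\,dA$ is smooth by the substitution in (4), and (3) is equivalent to
$$Lf_\mu(z_0)\le0\quad\text{for all }\mu\in\mathcal M.\tag{5}$$

**Lemma 3**

(i) *If $\sigma(Y,\cdot)$ is affine on $[0,k_1(Y)]$ for every $Y$, then the norms are proportional.*

(ii) *Every certificate has $a\ge0$. If it has $a=0$ or $S=0$, then the norms are proportional.*

(iii) *Proportional norms have the certificate $(0,1,0)$.*

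*Proof* (i) Let both norms be differentiable at $Y\neq0$, and let $u$ attain the maximum defining $\sigma(Y,k_1(Y)/2)$. By affinity, $u$ attains it on the whole interval. The two endpoints give $\nabla k_2(Y)=u/g(u)$ and $\nabla k_1(Y)=u/h(u)$. Hence $\nabla\log k_1=u/\langle u,Y\rangle=\nabla\log k_2$ almost everywhere, and $k_1/k_2$ is constant.

(ii) The second-order part of $L\sigma$ is nonnegative and $\partial_r\sigma\le-G$. So the first inequality in (3) forces $a\ge0$. If $S=0$, the second inequality holds for each fixed $Y$ by continuity. Since $\sigma(0,r)=-Gr$, it gives $a=0$.

Now let $a=0$. Then on $\{k_1(Y)>r\}$ the function $\sigma$ is locally affine along every eigenvector of $\operatorname{diag}(S,q)$ with positive eigenvalue. But $\sigma(\cdot,1)$ is not affine on any line missing $B_1$, since it tends to $+\infty$ at both ends. Hence $S=0$ and $q>0$, and (i) applies.

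(iii) If $k_2=ck_1$, then $\sigma(Y,r)=c(k_1(Y)-r)$. □

For regular $x$ and $y\in F(x)$, let $\pi v=v-\langle\nu,v\rangle y/g(\nu)$. This is the projection along $y$ onto the tangent hyperplane.

**Lemma 4** *At every regular point, a certificate satisfies*
$$\operatorname{tr}(H\pi S\pi^{t})+q\,\frac{H[y]}{g(\nu)^2}=a.\tag{6}$$

*Proof* Let $T$ be the Taylor polynomial of $\sigma$ at $(x,1)$. Since $v-\ell y=\pi v+\rho y/g(\nu)$, equation (6) states that $LT(x,1)=0$.

Take a test function $\chi(v,\rho)\ge0$ of integral one supported in $\{\ell>0\}$. Shrink it by a factor $\varepsilon$, keeping its integral, and translate it by $(x,1)$. For small $\varepsilon$ the resulting function $\chi_\varepsilon$ is supported in $\{\sigma>0\}$. By (2), and because subgradients of $\sigma$ converge at a point of differentiability, $\langle L\sigma,\chi_\varepsilon\rangle\to LT(x,1)$. Thus $LT(x,1)\le0$. Using $\{\ell<0\}$ gives the opposite inequality. □

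## 4 Properties of optimal solutions

We first show that a certificate yields incidence, even in instances without an optimal circle.

**Lemma 5** *If a certificate exists, then in every instance and for every $z_1\in Z$ there is an incident circle $C(z)$ with $f(z)\le f(z_1)$.*

*Proof* Suppose that all incident circles have value greater than $t=f(z_1)$. Extend $f$ continuously to $r=0$. Then also $f(A_j,0)>t$, because any circle through $A_j$ is at least as good as the point $A_j$.

Some fixed point lies inside $C(z_1)$. Otherwise we could increase the radius until the circle is incident, and this decreases $f$. If the norms are proportional, $f(X,\cdot)$ attains its minimum at one of the radii $k_1(A_j-X)$, which is a contradiction. By Lemma 3 we may therefore assume that $S_{11}>0$, and that $A_1=0$ lies inside $C(z_1)$.

Let $\Omega$ be the open set of $z$ for which every $A_j$ lies strictly on the same side of $C(z)$ as of $C(z_1)$. Then $\Omega\subseteq\{k_1(X)<r\}$, and $Lf\le0$ on $\Omega$ by (3). The boundary of $\Omega$ consists of incident circles and possibly the origin, so $f>t$ there.

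The quantity $\xi=\langle e_1,X\rangle/r$ is bounded on $\Omega$. Put $E=e^{\lambda\xi}$. For $\beta(r)=1$ and for $\beta(r)=1/(1+r)$ we have, uniformly on $\Omega$ as $\lambda\to\infty$,
$$L(\beta E)=\frac{\beta E}{r^2}\bigl(\lambda^2(S_{11}+q\xi^2)+O(\lambda)\bigr).$$
Fix $\lambda$ so that the bracket is at least 1 in both cases. Then $\psi=E/(1+r)$ is positive and bounded, tends to 0 at infinity in $\Omega$, and satisfies $L\psi>0$. Also $L\log(1+r)\le a/r^2$. Hence, for suitable constants $N,N'$, the function $\Psi=\log(1+r)-NE+N'$ is nonnegative, tends to $\infty$ at infinity in $\Omega$, and satisfies $L\Psi\le0$.

On each compact part of $\partial\Omega$, the difference $f-t$ has a positive minimum. Outside a bounded set, $\psi\le\psi(z_1)/2$. So for small $\varepsilon>0$,
$$\liminf\,(f-\varepsilon\psi)\ge t':=t-\varepsilon\psi(z_1)/2$$
at every boundary point. Choose $\varepsilon'>0$ so small that $V=f-\varepsilon\psi+\varepsilon'\Psi$ has $V(z_1)<t'$. For $V(z_1)<t''<t'$, the set $D=\{V\le t''\}$ is a compact subset of $\Omega$, and $V=t''$ on $\partial D$.

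In $V$, replace $f$ by its mollification at scale $\eta$, and call the result $V_\eta$. For small $\eta$ it has a minimum in the interior of $D$, where $LV_\eta\ge0$. But $f$ is Lipschitz and $a/r$ is the only nonconstant coefficient of $L$. Hence on $D$
$$LV_\eta\le O(\eta)-\varepsilon\min_DL\psi<0,$$
a contradiction. □

For the converse we must control circles far from $z_0$. We use pairs of points placed just inside and just outside $\partial B_1$. They confine the optimum to a small neighborhood of $z_0$ without destroying second-order behavior there.

**Lemma 6** *There are regular points $x_1,\dots,x_l$ and $c>0$ such that*
$$\sum_{i=1}^l d(C(z),x_i)\ge c\min(1,|\zeta|)\qquad(z\in Z).\tag{7}$$
*For each $M>0$ there are $N>0$ and $0<c_1<c_2$ with the following property. Give the points $(1\pm\delta)x_i$ the weight $N$, and let $f_\delta$ be their objective function. Then, as $\delta\downarrow0$:*

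(a) *$f_\delta(z)-f_\delta(z_0)\ge M\min(1,|\zeta|)+\delta$ for $|\zeta|\ge c_2\delta$;*

(b) *$f_\delta(z)-f_\delta(z_0)\ge\langle b_\delta,\zeta\rangle-o(\delta^2)$ uniformly for $|\zeta|\le c_2\delta$, with vectors $b_\delta\to0$;*

(c) *$f_\delta(z)-f_\delta(z_0)\ge-o(1)|\zeta|$ uniformly for $|\zeta|\le c_2\delta$;*

(d) *no circle with $|\zeta|\le c_1\delta$ contains one of these points.*

*Proof* Choose $m+1$ regular points with independent vectors $(\nu,1)$. By (2) they give (7) in a neighborhood $U$ of $z_0$.

Next, suppose that $\varepsilon=\max_{x\in\partial B_1}d(C(z),x)$ tends to 0 along a sequence of circles, and let $K=X+rB_1$. Then $B_1\subseteq K+\varepsilon B_2$, so $(1-o(1))B_1\subseteq K$ by comparison of support functions. Hence eventually $\sigma(-X,r)\le-c_0$ for a constant $c_0>0$. For $x\in\partial B_1$ and $t\ge1$, convexity gives
$$\sigma(tx-X,r)\ge-\varepsilon+(t-1)(c_0-\varepsilon).$$
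Thus $K\subseteq(1+o(1))B_1$, and $z\to z_0$. Consequently $\varepsilon$ is bounded away from zero outside $U$. Adding a sufficiently fine finite net of regular points proves (7).

By (7), $f_\delta(z)-f_\delta(z_0)\ge2Nc\min(1,|\zeta|)-O(\delta)$ uniformly in $z$. Taking $2Nc=M+1$ and $c_2$ large gives (a). Statement (d) holds for any sufficiently small $c_1$. Finally,
$$f_\delta(z)\ge N\sum_i\bigl[\sigma((1+\delta)x_i-X,r)-\sigma((1-\delta)x_i-X,r)\bigr],$$
with equality at $z_0$. Let $|\zeta|\le c_2\delta$ and insert (2). In each bracket the terms quadratic in $\zeta$ cancel. What remains is an affine function of slope $O(\delta)$ and an error $o(\delta^2)$, which proves (b). Each bracket also has Lipschitz constant $o(1)$ on this ball, since $\sigma$ is convex and differentiable at $(x_i,1)$. This proves (c). □

**Lemma 7** *If no certificate exists, there is an instance with unit weights that has an optimal circle but no incident optimal circle. This persists under all sufficiently small displacements of its points.*

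*Proof* We claim that the convex cone
$$\{(\nabla f_\mu(z_0),\ \nabla^2f_\mu(z_0)-P):\ \mu\in\mathcal M,\ P\succeq0\}$$
contains every pair of a vector and a symmetric matrix. Otherwise, separation gives $(b,Q)\ne0$ with $Q\succeq0$ and
$$\langle b,\nabla f_\mu(z_0)\rangle+\operatorname{tr}(Q\nabla^2f_\mu(z_0))\le0\qquad(\mu\in\mathcal M).\tag{8}$$
If probability densities $\mu$ concentrate at a regular point from inside or from outside, then $\nabla f_\mu(z_0)\to\pm(\nu,1)/g(\nu)$. By Lemma 2, $Q=0$ would therefore imply $b=0$. So $Q\ne0$.

Now average (8) for $\mu(A)$ and $\mu(-A)$. This replaces $b$ by a vector $(0,a)$, and $Q$ by a matrix $\operatorname{diag}(S,q)$ with the same trace. By (5) we have found a certificate. This contradiction proves the claim.

For each signed coordinate vector of $\mathbb R^{m+1}$, choose $\mu\in\mathcal M$ such that $\nabla f_\mu(z_0)$ is that vector and $\nabla^2f_\mu(z_0)\succeq I$. Convex combinations of these finitely many densities give, for every small vector $b$, a density $\mu$ with
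$$f_\mu(z)-f_\mu(z_0)\ge\langle b,\zeta\rangle+|\zeta|^2/4$$
in a fixed neighborhood of $z_0$. These functions are nonnegative and Lipschitz. Hence they also satisfy $f_\mu(z)-f_\mu(z_0)\ge-M\min(1,|\zeta|)$ on $Z$, with a common $M$.

Apply Lemma 6 with this $M$, choose $b=-b_\delta$, and put $\tilde f=f_\mu+f_\delta$. Then
$$\tilde f(z)-\tilde f(z_0)\ge\begin{cases}\delta&\text{if }|\zeta|\ge c_2\delta,\\ |\zeta|^2/4-o(\delta^2)&\text{if }|\zeta|\le c_2\delta.\end{cases}$$
For a fixed small $\delta$ we obtain
$$\inf_{|\zeta|\ge c_1\delta}\tilde f(z)>\tilde f(z_0).\tag{9}$$
Moreover, the circles with $|\zeta|\le c_1\delta$ all miss a neighborhood of the support of the measure defining $\tilde f$.

Normalize this measure to mass one. Approximate it, in the Kantorovich distance, by the uniform distribution on finitely many distinct points of that neighborhood. Every function $d(C,\cdot)$ is 1-Lipschitz for $k_2$, so the objective changes uniformly little on $Z$, and (9) persists. The resulting instance attains its minimum, and does so only in $|\zeta|<c_1\delta$, where no circle is incident. The same estimate covers small displacements of the points. □

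Lemmas 5 and 7 together give our main result.

**Theorem 1** *For arbitrary norms $k_1,k_2$ on $\mathbb R^m$, $m\ge2$, the following are equivalent.*

(i) *The pair has the weak incidence property.*

(ii) *In every instance, every circle can be replaced by an incident circle without increasing $f$.*

(iii) *There is a certificate $(S,q,a)$.*

*If these conditions fail, then weak incidence fails on a nonempty open set of instances with unit weights.*

**Corollary 1** *Suppose that $\partial B_1$ contains a nonempty relatively open subset of a hyperplane, as it does for polyhedral $k_1$. Then weak incidence holds if and only if $k_2$ is proportional to $k_1$.*

*Proof* On the flat part $H=0$, so (6) gives $a=0$. Apply Lemma 3 and Theorem 1. □

The pairs of Lemma 6 also settle the second property.

**Theorem 2** *Two norms on $\mathbb R^m$, $m\ge2$, have the pseudo-halving property if and only if they are proportional.*

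*Proof* For proportional norms an optimal radius is a weighted median of the numbers $k_1(A_j-X)$, as in [2].

Otherwise, by Lemma 3(i) and homogeneity, $\partial_r\sigma(\cdot,1)$ is not almost everywhere constant outside $B_1$. So there are $A$ outside $B_1$ and $A'\ne0$ in its interior such that $\sigma$ is differentiable at $(A,1)$ and $(A',1)$ and
$$\alpha:=-\partial_r\sigma(A,1)\ \ne\ \alpha':=-\partial_r\sigma(A',1).$$
Give $\pm A$ the weight $1/\alpha$ and $\pm A'$ the weight $1/\alpha'$. Their objective $f_0$ has zero gradient at $z_0$, and $f_0(z)-f_0(z_0)\ge-M\min(1,|\zeta|)$ for some $M$.

Add the points $x_1,\dots,x_l$, each with a weight $\varepsilon>0$ such that $l\varepsilon<2|1/\alpha-1/\alpha'|$. Add also the pairs of Lemma 6. For small $\delta$, statements (a), (c) and (7) show that $z_0$ is the unique optimum. The weights on its two sides differ by $2|1/\alpha-1/\alpha'|$, while the weight on it is $l\varepsilon$. □

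## 5 Smooth norms and planar norms

### Smooth norms

**Theorem 3** *Let $k_1$ be of class $C^2$ on $\mathbb R^m\setminus\{0\}$, and let $k_2$ be strictly convex. Weak incidence holds if and only if (6) holds on all of $\partial B_1$ for some $S\succeq0$, $q\ge0$ and $a$, with $(S,q)\neq(0,0)$.*

*Proof* All points of $\partial B_1$ are regular, so necessity follows from Theorem 1 and Lemma 4.

Conversely, assume (6). Let $s=\sigma(Y,1)\ne0$, and let $x\in\partial B_1$ be $k_2$-nearest to $Y$. The Lipschitz property gives
$$\sigma(Y+v,1+\rho)\le s+\sigma(x+v,1+\rho)\quad\text{if }s>0,$$
and the reverse inequality if $s<0$. In both cases equality holds at $(v,\rho)=0$. By (2), (6) and homogeneity, the density of $L\sigma$ has the signs required in (3).

The singular part is nonnegative, so it remains to exclude it on $\{\sigma>0\}$. There, by the displayed inequality, $\sigma$ is touched from above at every point by a quadratic with locally uniformly bounded Hessian. Hence $\sigma$ is locally semiconcave as well as convex, and its Hessian has no singular part. □

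*Example 1* Let $k_2=\ell_2$, $q=0$ and $a=m-1$. For positively curved $\partial B_1$, equation (6) reads
$$\operatorname{tr}\bigl((\nabla^2h+hI)^{-1}\pi S\pi\bigr)=(m-1)h$$
on the unit sphere, where $\nabla^2$ is the spherical Hessian. For $S=I$ this is the equation of self-shrinkers of mean curvature flow, and $h=1$ solves it. The linearization there is $-(\Delta+2(m-1))$. It is invertible, since the eigenvalues of $-\Delta$ are $0,m-1,2m,\dots$.

The implicit function theorem for even $C^{2,1/2}$ functions gives a solution for every $S$ near $I$. The solution is constant only if $\operatorname{tr}S-S[u]$ is constant on the sphere, that is, only if $S$ is a multiple of $I$. Thus nonproportional pairs with weak incidence exist in every dimension.

### Planar norms

Now let $m=2$, with no restriction on the norms. Put $u=(\cos\theta,\sin\theta)$, let $\perp$ denote counterclockwise rotation by a right angle, and regard $h$ and $g$ as functions of $\theta$. Except for countably many $\theta$, the points of $\partial B_1$ and $\partial B_2$ with outer normal $u$ are
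$$x=hu+h'u^\perp,\qquad y=gu+g'u^\perp .$$
The distributions $h+h''$ and $g+g''$ are nonnegative measures. They are the images of arc length on $\partial B_1$ and $\partial B_2$ under the normal map [14].

**Theorem 4** *Two norms on $\mathbb R^2$ have the weak incidence property if and only if they are proportional, or $h+h''$ has a density $R$ that satisfies*
$$g^2hR=W[y]+q\det(x,y)^2\quad\text{almost everywhere}\tag{10}$$
*for some positive semidefinite matrix $W\ne0$ and some $q\ge0$.*

*Proof* By Theorem 1 and Lemma 3 it suffices to show that $(S,q,1)$ is a certificate exactly when (10) holds with $W[y]=S[y^\perp]$. Denote the right-hand side of (10) by $\Phi(\theta)$. Put $Q=\operatorname{diag}(S,q)$ and $\Gamma=(u,-h)/g$. Then
$$\sigma(p)=\max_\theta\langle\Gamma(\theta),p\rangle,\qquad \Gamma'=\frac{(y^\perp,\det(x,y))}{g^2},\qquad Q[\Gamma']=\frac{\Phi}{g^4}.$$

*Step 1: a formula outside $B_1$.* Suppose first that $h,g$ are smooth and that $R=h+h''$ and $R_2=g+g''$ are positive. At $Y=x+sy$ with $s>0$ and $r=1$, differentiating the maximum gives
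$$\nabla^2\sigma=\frac{g\,\Gamma'\Gamma'^{\,t}}{R+sR_2},\qquad\partial_r\sigma=-\frac hg,\qquad dY=g(R+sR_2)\,d\theta\,ds.$$
So for continuous $\chi$ with compact support outside $B_1$,
$$\Lambda(\chi)=\int_0^\infty\!\!\int_0^{2\pi}\chi(x+sy)\Bigl[\frac\Phi{g^2}-hR-shR_2\Bigr]d\theta\,ds.\tag{11}$$

For general norms, mollify $h$ and $g$ at scale $1/i$ and add $1/i$. We mark the resulting objects by the index $i$; they satisfy (11). We have $\Phi_i\to\Phi$ boundedly almost everywhere. If $h+h''$ has a density $R$, then $R_i\to R$ in $L^1$. By (4), $\Lambda_i\to\Lambda$ as distributions. The $\Lambda_i$ are bounded below by a common multiple of Lebesgue measure, so they also converge vaguely, with locally bounded mass.

*Step 2: necessity.* Let $(S,q,1)$ be a certificate. At a regular point let $\kappa$ be the derivative of the normal angle with respect to arc length. Then $\nu=u/h$, $Hx=0$ and $H[u^\perp]=\kappa/h$. Consequently
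$$H[\pi v]=\frac{\kappa\det(y,v)^2}{hg^2},\qquad \frac{H[y]}{g(\nu)^2}=\frac{\kappa\det(x,y)^2}{hg^2}.$$
By (6), $\kappa>0$ at every regular point, so distinct regular points have distinct normals. After discarding countably many of them, (6) becomes $h=\kappa\,\Phi(\theta)/g^2$.

The normal angle is a monotone function of arc length. Hence the image of $\kappa$ times arc length is at most $d\theta$, and
$$h(h+h'')\le(\Phi/g^2)\,d\theta$$
as measures. In particular $h+h''$ has a density $R$, and $hR\le\Phi/g^2$.

Let $\beta\ge0$ be continuous with integral one and support in $(0,\varepsilon)$. Apply (11) to $\Lambda_i$ and $\chi_i=\beta(\sigma_i(\cdot,1))$. These functions converge uniformly, with supports in a common compact set, and $\int h_i(g_i+g_i'')\,d\theta$ is bounded. In the limit,
$$0\ge\int_0^{2\pi}(\Phi/g^2-hR)\,d\theta-O(\varepsilon).$$
Letting $\varepsilon\to0$ gives (10).

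*Step 3: sufficiency.* Assume (10). For the approximating norms, the bracket in (11) is at most $\Phi_i/g_i^2-h_iR_i$, which tends to zero in $L^1$. Hence $\Lambda\le0$ outside $B_1$.

Inside, it suffices to check the density of $L\sigma$ at a point $p=(Y,1)$ where $s=\sigma(p)<0$ and $\sigma$ has a second-order expansion. Let $\theta_0$ attain the maximum defining $\sigma(p)$. The function $\omega=\langle u,Y\rangle-h-sg$ satisfies
$$\omega\le0=\omega(\theta_0),\qquad \omega''\ge\omega+\omega''=-R+|s|(g+g'')\ge-R.$$
Since $R$ is bounded, $\omega$ is semiconvex, and so it is differentiable at its maximum. As $h$ is $C^1$, the function $g$ is differentiable at $\theta_0$. It follows that $g'$, and with it $R=\Phi/(g^2h)$, is continuous at $\theta_0$. Thus
$$\omega(\theta_0+\tau)\ge-\tfrac12R(\theta_0)\tau^2-o(\tau^2).$$

Fix $c>0$. For small $v\in\mathbb R^3$ take $\tau=c\langle\Gamma'(\theta_0),v\rangle$ in the inequality $\sigma(p+v)\ge\langle\Gamma(\theta_0+\tau),p+v\rangle$. With all coefficients evaluated at $\theta_0$, this gives
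$$\sigma(p+v)\ge s+\langle\Gamma,v\rangle+\Bigl(c-\frac{c^2R}{2g}\Bigr)\langle\Gamma',v\rangle^2-o(|v|^2).$$
Here $\Gamma'\ne0$, $c$ is arbitrary, and the Hessian at $p$ is finite. So $R>0$. The choice $c=g/R$ yields $\nabla^2\sigma(p)\succeq g\,\Gamma'\Gamma'^{\,t}/R$, and therefore
$$L\sigma(p)\ge\frac{\Phi}{g^3R}-\frac hg=0.\qquad\square$$

We first fix the distance and look for shapes.

**Corollary 2** *For every planar norm $k_2$ there is a continuum of pairwise nonproportional norms $k_1$ with the weak incidence property.*

*Proof* By [1], a nonzero finite even measure on the sphere is the cone-volume measure of an origin-symmetric convex body exactly when it satisfies the subspace concentration condition. Absolutely continuous measures satisfy this condition. In the plane the cone-volume measure is $\frac12h(h+h'')$. Hence (10) with $q=0$ has a solution for every positive definite $W$.

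If the solutions for $W$ and $W'$ are proportional, then $W[y]/W'[y]$ is almost everywhere constant. By continuity it is constant wherever $y$ is defined. Choose two nonparallel values $y_1,y_2$ of $y$. Different ratios $W[y_1]/W[y_2]$ then give nonproportional solutions. □

*Example 2* Let $k_2=\ell_1$ and
$$B_1=\{(x_1,x_2):\ |x_1|+\tfrac34x_2^2\le1,\ \ |x_2|+\tfrac34x_1^2\le1\}.$$
Its boundary consists of four parabolic arcs joined tangentially at $(\pm\frac23,\pm\frac23)$. For $|\theta|<\pi/4$ and $t=\tan\theta$ we have
$$g=\cos\theta,\quad y=(1,0),\quad h=(1+\tfrac{t^2}3)\cos\theta,\quad x=(1-\tfrac{t^2}3,\tfrac{2t}3),\quad R=\frac{2}{3\cos^3\theta}.$$
Thus $g^2hR=\frac23+\frac29t^2$. By symmetry, (10) holds with $W=\frac23I$ and $q=\frac12$. This pair has weak incidence although, by Theorem 2, it lacks pseudo-halving.

We now fix the shape and determine the distances.

**Corollary 3** *Let $m=2$ and $k_1=\ell_2$. Weak incidence holds if and only if $B_2$ is a multiple of $B_1+[-e,e]$ for a vector $e$ with $|e|\le1$.*

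*Proof* Proportional norms correspond to $e=0$, so we must solve (10) with $h=R=1$. Rotate so that $W=\operatorname{diag}(\alpha,\beta)$ with $\alpha\ge\beta\ge0$. The function $\varphi=g'/g$ has bounded variation, only upward jumps, and integral zero over $(0,\pi)$. Equation (10) becomes
$$W[u+\varphi u^\perp]+q\varphi^2=1.\tag{12}$$

We claim that $\alpha=1$. If $\beta=q=0$, let $\theta\to0$ in (12). Otherwise $D=W[u^\perp]+q$ is positive, and completing the square gives
$$(D\varphi-D'/2)^2=(1-\alpha)(\beta+q)+(1+q)(\alpha-\beta)\sin^2\theta.$$
At a maximum of the semiconvex function $g/\sqrt D$, the left-hand side is continuous and vanishes. So the right-hand side has minimum zero, which proves the claim.

With $k=\sqrt{(1-\beta)/(1+q)}\in[0,1]$, equation (12) now reads $\varphi^2=k^2(\varphi\cos\theta+\sin\theta)^2$. If $k=0$, then $g$ is constant. Otherwise its roots on $(0,\pi)$ are
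$$\frac{-k\sin\theta}{1+k\cos\theta}<0<\frac{k\sin\theta}{1-k\cos\theta}.$$
Since $\varphi$ jumps only upward and has integral zero, it switches exactly once, from the first root to the second, say at $\theta_1$. Its integral is $\log\frac{1+k\cos\theta_1}{1-k\cos\theta_1}$, so $\theta_1=\pi/2$. Hence $g$ is a multiple of $1+k|\cos\theta|$, the support function of $B_1+[-ke_1,ke_1]$.

Conversely, this function solves (12) with $W=\operatorname{diag}(1,1-k^2)$ and $q=0$. □

**Corollary 4** *Let $m=2$ and $k_1=\ell_p$ with $1\le p\le\infty$, $p\ne2$. Weak incidence holds if and only if $k_2$ is proportional to $k_1$.*

*Proof* Corollary 1 covers $p=1$ and $p=\infty$. For the other values we show that (10) is impossible. With $p'$ the conjugate exponent,
$$R=(p'-1)\,|\cos\theta\sin\theta|^{p'-2}\,h^{1-2p'}.$$
For $p>2$ this is unbounded, whereas (10) makes $R$ bounded.

For $p<2$, let $\theta\downarrow0$ and $\theta\uparrow\pi/2$ in (10). We obtain points $y_1,y_2\in\partial B_2$ with outer normals $e_1,e_2$ such that $W[y_i]=q\det(e_i,y_i)=0$. As $W\neq0$, it follows that $y_2=\pm y_1$, and then $q=0$. The point $y_1$ has the outer normal $e_1$ and also one of $\pm e_2$, so $y=y_1$ on an open quadrant of directions. There the right-hand side of (10) vanishes while $R>0$. □

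## 6 Conclusion

For arbitrary norms in dimension at least two, pseudo-halving characterizes proportional norms, while weak incidence is equivalent to the differential inequality (3). The second class of pairs is strictly larger in every dimension. For all pairs in it, (GP) reduces to $n$ problems in the center alone, one for each constraint $r=k_1(X-A_j)$. For all other pairs this reduction fails on an open set of unweighted instances.

Two questions remain. For $m\ge3$ we have shown that the curvature equation (6) is sufficient only under the assumptions of Theorem 3, and a boundary criterion for all nonsmooth pairs would be desirable. In the plane we have not studied existence or uniqueness for (10) with general $q>0$.
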